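# A Short Convergence Proof for Relational Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Modified Policy Iteration solves relational Markov Decision Processes without grounding them. Its evaluation step may overestimate the policy it is given and replace it by another one. Wang and Khardon proved, through a sequence of seven lemmas, that it nevertheless converges monotonically to the optimal value function. We give a simpler proof. Both steps of the algorithm turn out to be exact Bellman backups over a set of actions, and each such set contains the winning action of the preceding step. The iterates therefore increase and are trapped between two iterates of value iteration. The proof never uses the value of a policy. It also covers the variant that holds the policy fixed during evaluation, whose analysis was left open.

## 1 Introduction

A relational Markov Decision Process (MDP) describes a family of planning problems in terms of objects and relations. Symbolic value iteration solves the whole family at once (Boutilier et al., 2001; Kersting et al., 2004), and First Order Decision Diagrams (FODD) provide one representation for doing so (Wang et al., 2008). Wang and Khardon (2007) used FODDs to lift the modified policy iteration of Puterman and Shin (1978), obtaining Relational Modified Policy Iteration (RMPI). Their main theorem states that its iterates converge monotonically to the optimal value function.

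The obstacle in their analysis is that regressing a policy diagram can change the policy. They handle it by comparing the one-step values of successive policies. To show that the resulting overestimates never exceed the optimum, they construct non-stationary policies that achieve them, and then appeal to the sufficiency of stationary policies. We know of no later proof of the theorem.

In this paper we calculate what the evaluation step does instead of bounding it. The step erases the numbers on the leaves of the policy diagram. It therefore maximizes over every action the diagram can reach, whether or not the policy prefers that action. The improvement step is the same maximization over all actions. One lemma describes both, and the theorem follows in a few lines.

The remaining ideas are borrowed. Bounding modified policy iteration on both sides by value iteration is classical (Puterman, 1994, Section 6.5), and Sargent and Stachurski (2025, Lemma 6.1) give an order-theoretic version. For propositional problems, Raghavan et al. (2013) treat policy evaluation as constrained value iteration and design an algorithm lying between the two methods.

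Sections 2 to 4 set up the model and the algorithm, including a proof of the one fact about regression that we need. Section 5 proves the theorem. Section 6 compares the proofs and gives two extensions.

## 2 Markov Decision Processes

Consider an MDP with bounded reward $R$, transition probabilities $Pr(s'|s,a)$ and discount factor $0\le\gamma<1$. For a bounded function $v$ on states let

$$Q_v(s,a)=R(s)+\gamma\sum_{s'}Pr(s'|s,a)\,v(s'),\qquad Tv(s)=\sup_a Q_v(s,a).$$

Functions are compared pointwise, and $\|\cdot\|$ is the supremum norm. Both $Q_v$ and $Tv$ are monotone in $v$. The operator $T$ is a $\gamma$-contraction, and the optimal value function $V^*$ is its unique bounded fixed point (Puterman, 1994). Hence value iteration satisfies

$$\|T^kv-V^*\|\le\gamma^k\|v-V^*\|. \tag{1}$$

The convergence proof uses nothing else from MDP theory.

## 3 First Order Decision Diagrams and Regression

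A state is an interpretation of a relational vocabulary over a nonempty domain of objects. A FODD $D$ is a finite decision diagram that tests atoms and equalities over variables and constants, and has real numbers at its leaves. In a state $s$, a valuation $\zeta$ of the variables leads to one leaf, whose number we write $D(s,\zeta)$. The diagram represents the function $D(s)=\max_\zeta D(s,\zeta)$. The operations $\oplus$, $\otimes$ and $\max$ combine diagrams valuation by valuation.

The reward $R$ is a FODD. There are finitely many action schemas $A(\vec x)$, and binding the parameters to objects $\vec o$ gives a ground action $A(\vec o)$. Each schema has finitely many deterministic alternatives $A_j(\vec x)$, which change relations but not objects or constants. The probability of an alternative is a FODD $prob(A_j(\vec x))$ with no variables besides $\vec x$.

For each alternative and atom, a *truth value diagram* evaluated in the current state gives the truth value of the atom in the next state. Its only variables are $\vec x$ and those of the atom. Replacing each atom test of a FODD $v$ by its truth value diagram gives $Regr(v,A_j(\vec x))$. The *$Q$-diagram* of the schema is

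$$D_v^{A(\vec x)}=R\oplus\Big[\gamma\otimes\bigoplus_j\big(prob(A_j(\vec x))\otimes Regr(v,A_j(\vec x))\big)\Big]. \tag{2}$$

Here $R$ and the copies of $v$ are first given variables disjoint from one another and from $\vec x$. We call these variables *private*. The following is the correctness of regression, due to Wang et al. (2008).

**Lemma 1** *Fix a state $s$ and bind $\vec x$ to $\vec o$. The maximum of $D_v^{A(\vec x)}$ over its private variables is $Q_v(s,A(\vec o))$.*

*Proof:* Let $A_j(\vec o)$ have probability $p_j$ in $s$ and lead to $s_j$. A truth value diagram branches in $s$ as the test it replaced would branch in $s_j$. So (2) evaluates to $R(s,\eta)+\gamma\sum_j p_j\,v(s_j,\eta_j)$, where $\eta$ and the $\eta_j$ are valuations of disjoint sets of private variables. The coefficients are nonnegative, so we may maximize each term separately. ∎

## 4 Policy Iteration with FODDs

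### 4.1 The Actions Offered by a Policy

A *policy diagram* $\pi$ is a FODD whose leaves carry an annotation $A(\vec t\,)$ as well as a number. The terms $\vec t$ are constants or variables of the diagram. In a state $s$, each valuation thus yields a number and a ground action.

We say that $\pi$ *offers* an action in $s$ if some valuation yields it. We say that $\pi$ *selects* the action if some valuation with the maximal number yields it. At least one action is selected in every state, and every selected action is offered.

For example, let $\pi$ test $q(x)$, with leaf $(1,A(x))$ on the true branch and leaf $(0,B(x))$ on the false branch. In a state with objects $1,2$ where only $q(1)$ holds, $\pi$ selects $A(1)$ but offers both $A(1)$ and $B(2)$.

### 4.2 Relational Modified Policy Iteration

The algorithm of Wang and Khardon (2007) uses two procedures. Each builds a policy diagram $\hat\pi$ and returns it together with the value diagram $\hat v$ obtained by ignoring the annotations.

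**Procedure 1** *Rel-greedy$(v)$*
1. For each schema $A$, build $D_v^{A(\vec x)}$ with fresh variables $\vec x$, and annotate its leaves with $A(\vec x)$.
2. Take the $\max$ of these diagrams. Each leaf keeps the annotation of a diagram attaining the maximum.

**Procedure 2** *Rel-regress-policy$(v,\pi)$*
1. Replace each leaf of $\pi$, annotated $A(\vec t\,)$ say, by $D_v^{A(\vec x)}$ with $\vec t$ substituted for $\vec x$ and with fresh private variables.
2. Annotate the new leaves with $A(\vec t\,)$.

**Procedure 3** *RMPI.* Start with $y^0=R$, and let $n$ count the calls made so far. In round $k=1,2,\ldots$:
1. Make one call $(y^{n+1},\pi^{n+1})=\text{Rel-greedy}(y^n)$.
2. Make $m_k$ successive calls $(y^{n+1},\pi^{n+1})=\text{Rel-regress-policy}(y^n,\pi^n)$.

The $m_k$ are arbitrary nonnegative integers. We omit the stopping test, which only truncates the sequence. Let $g(n)$ be the number of calls to Rel-greedy among the first $n$ calls. Then $g(n)\le n$, and $g(n)\to\infty$ because every round is finite.

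## 5 Correctness and Convergence

Define the set $C(s)$ of *candidates* of a call in state $s$ as follows. For Rel-greedy it consists of all ground actions. For Rel-regress-policy$(v,\pi)$ it consists of the actions that $\pi$ offers in $s$.

**Lemma 2** *If a call to either procedure has input $v$ and output $(\hat v,\hat\pi)$, then*

$$\hat v(s)=\max_{a\in C(s)}Q_v(s,a),$$

*and every action that $\hat\pi$ selects in $s$ is a candidate attaining this maximum.*

*Proof:* By construction, each valuation of $\hat\pi$ yields a candidate $a$ together with a value taken by the $Q$-diagram at the parameters of $a$. By Lemma 1 this value is at most $Q_v(s,a)$. So every selected action $a$ is a candidate with $\hat v(s)\le Q_v(s,a)$.

Conversely, let $a$ be any candidate. Bind the action parameters (in Procedure 1) or the variables of $\pi$ (in Procedure 2) so as to obtain $a$. The private variables are still free, and by Lemma 1 they can be bound so that the $Q$-diagram for $a$ takes the value $Q_v(s,a)$. So $\hat v(s)\ge Q_v(s,a)$. ∎

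The lemma accounts for the overestimate observed by Wang and Khardon. In the example of Section 4.1, regression switches to $B(2)$ whenever that action has the larger $Q$-value.

**Theorem 1** *Let $R\ge0$ and $y^0=R$, or more generally start RMPI from any FODD with $y^0\le Ty^0$. Then $y^n$ increases monotonically to $V^*$. Moreover,*

$$T^{g(n)}y^0\le y^n\le T^ny^0, \tag{3}$$

*and $\|V^*-y^n\|\le\gamma^{g(n)}\|V^*-y^0\|$.*

*Proof:* Since $R\ge0$ implies $R\le TR$, in either case $y^0\le Ty^0=y^1$. Suppose $y^{n-1}\le y^n$, and let $a$ be selected by $\pi^n$ in $s$. Then $a$ is a candidate of the next call, whichever procedure it uses, so Lemma 2 gives

$$y^n(s)=Q_{y^{n-1}}(s,a)\le Q_{y^n}(s,a)\le y^{n+1}(s). \tag{4}$$

Thus the sequence is nondecreasing. Lemma 2 also gives $y^{n+1}\le Ty^n$, with equality for calls to Rel-greedy. As $T$ is monotone, (3) follows by induction on $n$. By (1), both ends of (3) are within $\gamma^{g(n)}\|V^*-y^0\|$ of $V^*$. ∎

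This proves Theorem 1 of Wang and Khardon (2007). The claims that accompany it in their paper follow as well.

*Comparison with value iteration.* Let $V_k$ be the iterate at the end of round $k$. Then (3) gives $V_k\ge T^ky^0$. If we only know that $V_N\le TV_N$ for some $N$, the theorem applies from that round on, with $V_N$ as the starting function.

*Convergence of the policies.* Suppose we always take an action selected by $\pi^n$, breaking ties in any way. Iterating the first inequality of (4) along the resulting trajectory gives

$$y^n(s_0)\le E\Big[\sum_{t<h}\gamma^tR(s_t)+\gamma^hy^n(s_h)\Big].$$

Letting $h\to\infty$, the expected return is at least $y^n$. It is therefore within $\gamma^{g(n)}\|V^*-y^0\|$ of optimal.

*Reductions and other representations.* The proof needs only that the action selected after a call attains the value of that call and is a candidate of the next one. Outputs may therefore be reduced in any way that preserves their values and selects no new actions. Likewise, suppose another representation has an exact greedy step and a regression step satisfying $\hat v(s)=Q_v(s,\hat\pi(s))\ge Q_v(s,\pi(s))$, which is the condition isolated by Wang and Khardon. Then the proof applies with $C(s)=\{\pi(s),\hat\pi(s)\}$ for the regression step.

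*Absorbing goals.* For goal-based domains they replace the outer $\oplus$ in (2) by $\max$, so that $Q_v(s,a)=\max\{R(s),\gamma\sum_{s'}Pr(s'|s,a)v(s')\}$. The terms in Lemma 1 can still be maximized separately, $Q_v$ is still monotone in $v$, and $T$ is still a $\gamma$-contraction. The proof of Theorem 1 is unchanged.

## 6 Discussion and Future Work

Our proof is simpler than the original in two places.

First, one formula for both procedures replaces Lemmas 1 to 3 of Wang and Khardon. The step of extending a valuation of $\pi$ to the private variables is theirs. They apply it to the selected action and obtain an inequality between two policies. Applied to every offered action, it identifies the output exactly.

Second, their Lemmas 4 and 5 disappear, because a maximum over some actions cannot exceed the maximum over all of them. With these lemmas go the non-stationary policies, the no-op action used to start their construction, and the appeal to the sufficiency of stationary policies. The question of whether an under-specified policy has a well defined value no longer arises.

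What remains, (4) and the left half of (3), is the usual monotonicity argument, which appears in their Lemmas 6 and 7. Standard proofs for ordinary modified policy iteration, such as that of Sargent and Stachurski (2025), fix one policy operator per round and show separately that a round preserves the condition $v\le Tv$. Comparing consecutive calls needs neither step.

The proof also gives two further results. Wang and Khardon note that their analysis requires updating the policy at every call, and ask what happens if each evaluation call of a round instead uses that round's greedy policy $\pi$. Theorem 1 holds for this variant too. By Lemma 2, every action selected during the round is offered by $\pi$. It is therefore a candidate of the next call, and (4) applies. In fact, without reductions the two variants compute the same value functions, since Procedure 2 leaves the set of offered actions unchanged.

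Next, for the additive backup (2), the hypothesis $y^0\le Ty^0$ is needed only for monotonicity and the stated bounds, not for convergence. We use the constant shift familiar from ordinary modified policy iteration (Bertsekas, 2012). Since $Q_{v-c}=Q_v-\gamma c$ for a constant $c$, the functions $z^n=y^n-c\gamma^n$ satisfy the conclusion of Lemma 2 with the same candidates and selected actions. Taking $c=\|Ty^0-y^0\|/(1-\gamma)$ gives $z^0\le Tz^0$. Hence $z^n$, and with it $y^n$, converges to $V^*$ for rewards of either sign.

Efficiency remains an open question. By (3), $n$ calls of RMPI never get ahead of $n$ steps of value iteration, so any gain in approximating $V^*$ must come from cheaper calls. Reductions affect both the size of a diagram and the actions it offers, and it would be useful to know how best to trade one against the other.
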